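\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tp}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jlin}{J^{\mathrm{lin}}}
\newcommand{\Jlow}{\underline{J}}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\vecc}{\mathbf{vec}}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Nested until Reset: When Linear State Feedback over an
Acknowledged Unreliable Network Is Optimal for Every Noise Distribution}
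\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon linear-quadratic control of coupled subsystems by
several controllers that receive exact subsystem states over a network.
Losses and delays may follow any finite-valued process that is independent of
the noise and whose history is known to all controllers. The subsystem noises
are independent and need not be Gaussian. We find a necessary and sufficient
condition on the network for linear strategies to be optimal for all system
matrices, positive definite costs and noise distributions. Each state must be
observed by every controller that it can influence, up to a reset time after
which its effects replace it. Under this condition, Riccati recursions give
one strategy that is optimal for all noise distributions. If the condition
fails, then in every dimension and for almost all matrices, nonlinear
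strategies are strictly better for some noise distribution. If, in addition,
each subsystem has a local controller, they are strictly better under Gaussian
noise for some matrices of large dimension. For i.i.d.\ losses without delay,
the condition is a test on two consecutive time steps, and the number of
Riccati recursions is polynomial in the numbers of subsystems and controllers.
\end{abstract}

\section{Introduction}

In a networked control system (NCS), measurements travel to the controllers
over links that lose and delay packets \cite{Hespanha,Schenato}. When there
are several controllers, these failures leave them with different information.
A controller may then gain by using its input to signal to the others, and
linear strategies can fail to be optimal \cite{Witsenhausen}. The standard
protection against this is partial nestedness \cite{HoChu}. It underlies the
explicit solutions for poset structures \cite{ShahParrilo}, for sparsity and
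fixed delays \cite{LamperskiLessard}, and for varying delays \cite{Matni}.
A single lost packet can destroy partial nestedness.

Ouyang, Asghari and Nayyar \cite{OAN} found a lossy NCS that is not partially
nested and can still be solved. A local controller sees the state and sends it
to a remote controller over an acknowledged packet-drop link. The optimal
strategies are linear, their gains come from two coupled Riccati recursions,
and the same gains are optimal for every noise distribution. This result was
extended to several decoupled plants \cite{AON}, to the infinite horizon
\cite{OANinf} and to switched systems \cite{AONswitch}, and it was reproved by
state splitting in \cite{AM}. Each of these papers treats one architecture.

In this paper, we determine all architectures with the same property, within
the following class. The horizon is finite, the controllers observe exact
subsystem states, and the history of the network is known to all of them. The
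numbers of subsystems and controllers, the couplings, and the law of the losses
and delays are arbitrary. We show that only two mechanisms can make linear
strategies optimal for every noise distribution. One is nestedness. The other
is the reset that occurs in \cite{OAN} when a new packet makes the lost ones
irrelevant. Our results are as follows.
\begin{enumerate}
\item For every network, Riccati recursions give a lower bound on the optimal
cost. For almost all system matrices, it is the best bound that depends on the
noise only through its nonsingular covariances (Theorem~\ref{thm:tight}).
\item If the network is \emph{nested until reset}, one linear strategy attains
the bound for every noise distribution. Otherwise, for almost all matrices,
linear strategies are strictly suboptimal for some noise distribution. When
each subsystem has a local controller, the same condition decides whether
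linear strategies are optimal for all Gaussian problems of all dimensions
(Theorem~\ref{thm:main}).
\item For i.i.d.\ losses without delay, we reduce the condition to a two-step
test and give the optimal controllers in recursive form
(Theorem~\ref{thm:drop}).
\end{enumerate}
These results solve new architectures, such as a cascade of remote controllers
or a poset structure with an unreliable global broadcast. They also show that
linear optimality in \cite{OAN,AON} is lost, for some Gaussian problems, if the
state is split into separately dropped packets, a second remote controller has
an independent link, the plants are coupled, or the link has a delay of two
steps (Corollary~\ref{cor}).

Earlier conditions that go beyond partial nestedness, such as stochastic
nestedness \cite{Yuksel} and substitutability \cite{Subst}, are sufficient
conditions. Quadratic invariance \cite{RotkowitzLall} has a converse
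\cite{LessardLall}, which concerns convexity of the search among linear
controllers. The Gaussian parameters for which linear strategies are optimal
in Witsenhausen's problem are characterized in \cite{LuLi}. Nonlinear optimal
strategies in particular models appear in \cite{AMmajor} for non-Gaussian noise
and in \cite{YouZhang} for communication that breaks nestedness. We know of no
published necessary and sufficient condition for unreliable networks.

Several of our tools are borrowed. Enlarging the information to obtain a lower
bound goes back to \cite{Chu}; see also \cite{LinBitar}. Splitting the problem
by noise source follows \cite{LamperskiLessard,Matni,AM}. Hiding messages in
small changes of the input is an idea of \cite{Bismut,SandellAthans}, and
signaling by quantization is from \cite{Witsenhausen,MitterSahai}.

\subsection{Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:relax} solves a
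relaxed problem and shows that its cost is a sharp lower bound.
Section~\ref{sec:opt} gives the classification and the optimal strategies, and
Section~\ref{sec:concl} is the conclusion. The longer proofs are in the
Appendix.

\subsection*{Notation}
We write $X_{s:t}$ for $(X_s,\dots,X_t)$ and $\vecc(\cdot)$ for a stack of
column vectors. The symbols $\tp$, $\tr$ and $\cov$ stand for transpose, trace
and covariance, and $|\cdot|$ for Euclidean norm or cardinality. The vector of
ones is $\one$. Blocks of vectors and matrices are $[x]^v$ and $[M]^{wv}$, and
$\iota^v x$ is the vector with block $v$ equal to $x$ and all other blocks
zero. PD means symmetric positive definite.

\section{System Model and Problem Formulation}
\label{sec:model}

There is a finite set $\V$ of subsystems and a finite set $\N$ of controllers.
We write $v\to w$ if the state of subsystem $v$ may enter the dynamics of
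subsystem $w$, and $i\to w$ if controller $i$ may act on $w$. We assume that
$v\to v$ for all $v$, and that each controller may act on at least one
subsystem. With $X_t=\vecc(X^v_t:v\in\V)$ and $U_t=\vecc(U^i_t:i\in\N)$, the
plant is
\begin{equation}
X_0=W_0,\qquad X_{t+1}=AX_t+BU_t+W_{t+1},\quad t=0,\dots,T-1,
\label{eq:dyn}
\end{equation}
where $[A]^{wv}=0$ unless $v\to w$, and $[B]^{wi}=0$ unless $i\to w$. The
noises $W^v_t$ are independent over $v$ and $t$, with zero means and finite
second moments. Their distributions may depend on $v$ and $t$.

The links are governed by a finite-valued process $\Gamma_{0:T}$ that is
independent of the noise. A path of $\Gamma_{0:T}$ with positive probability is
a \emph{scenario}. At time $t$, every controller knows $\Gamma_{0:t}$, which
models acknowledgments. Controller $i$ also observes the states indexed by a
set $O^i_t\subseteq\V\times\{0,\dots,t\}$ that is a function of $\Gamma_{0:t}$.
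A strategy $g$ is a family of measurable maps
\begin{equation}
U^i_t=g^i_t\big(\Gamma_{0:t},\,(X^v_s)_{(v,s)\in O^i_t}\big).
\label{eq:strategy}
\end{equation}
If $O^i_t$ increases with $t$, the controller can recompute its own past
inputs. The strategy is \emph{linear} if each $g^i_t$ is linear in the states
for each value of $\Gamma_{0:t}$. Constant terms would not lower its cost,
because the noise has zero mean. The cost is
\begin{equation}
J(g)=\ee^g\Big[\sum_{t=0}^T S_t^\tp R_tS_t\Big],\qquad
S_t=\vecc(X_t,U_t),\quad R_t\text{ PD}.
\label{eq:cost}
\end{equation}

\begin{problem}
\label{prob}
Minimize \eqref{eq:cost} over the strategies \eqref{eq:strategy} for the plant
\eqref{eq:dyn}.
\end{problem}

Let $J^*$ be the infimum in Problem~\ref{prob}, and let $\Jlin$ be the infimum
over linear strategies. The latter depends on the noise only through its
covariances.

The \emph{network} consists of the relation $\to$, the horizon, the law of
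$\Gamma_{0:T}$ and the sets $O^i_t$. The \emph{data} are the matrices
$A,B,R_{0:T}$, with blocks of any positive dimensions. We ask which networks
have $\Jlin=J^*$ for all data and all noise distributions.

We call $i$ a \emph{local controller} of $v$ if $(v,t)\in O^i_t$ at all times
in all scenarios, and $i\to w$ whenever $v\to w$. Local controllers are assumed
only where we say so.

\begin{remark}
The model of \cite{OAN}, with a zero-mean initial state, has one subsystem and
two controllers $L$ and $R$. Controller $L$ is local and observes $X_{0:t}$.
Controller $R$ observes those $X_s$, $s\le t$, for which the i.i.d.\ bit
$\Gamma_s$ equals $1$.
\end{remark}

\section{Relaxed Problem and Riccati Recursions}
\label{sec:relax}

Each scenario defines an acyclic directed graph with \emph{state nodes}
$a=(v,s)$ and \emph{decision nodes} $d=(i,t)$. We write $X_a,W_a,U_d,O_d$ for
$X^v_s,W^v_s,U^i_t,O^i_t$. The graph has the \emph{plant edges}
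\[
(v,s)\to(w,s+1)\ \text{ if }v\to w,\qquad (i,s)\to(w,s+1)\ \text{ if }i\to w,
\]
and the \emph{observation edges} $a\to d$ for $a\in O_d$. A \emph{plant path}
uses only plant edges.

The \emph{cone} $C_d$ is the set of state nodes that have a directed path to
$d$. It contains $O_d$. The controllers \emph{reached} by $a$ at time $t$ are
\[
K_t(a)=\{i\in\N: a\in C_{(i,t)}\}.
\]
Both $C_{(i,t)}$ and $K_t(a)$ are functions of $\Gamma_{0:t}$.

Let $\mathcal U$ be the linear space of square-integrable input processes in
which, for each $d=(i,t)$ and each value of $\Gamma_{0:t}$, $U_d$ is a function
of $(W_a)_{a\in C_d}$. By induction on time, every strategy with finite cost
generates an element of $\mathcal U$. The \emph{relaxed problem} is to minimize
the cost $J(U)$ over $\mathcal U$.

For a positive semidefinite $P$ and a set $K\subseteq\N$, let
$G=R_t+[A,B]^\tp P[A,B]$. Write $X$ for its state block and $K$ for the inputs
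of the controllers in $K$. Define
\[
\Omega_t^K(P)=G^{XX}-G^{XK}(G^{KK})^{-1}G^{KX}.
\]
Let $\Psi^K_t(P)$ be the gain whose block rows in $K$ are
$-(G^{KK})^{-1}G^{KX}$ and whose other rows are zero. For $K=\emptyset$ these
two matrices are $G^{XX}$ and $0$. For each $a=(v,s)$ and $t\ge s$, define
\begin{align}
&P^a_{T+1}=0,\qquad
P^a_t=\Omega_t^{K_t(a)}\big(\ee[P^a_{t+1}\mid\Gamma_{0:t}]\big),\qquad
L^a_t=\Psi_t^{K_t(a)}\big(\ee[P^a_{t+1}\mid\Gamma_{0:t}]\big),
\label{eq:ric}\\
&\xi^a_s=\iota^vW_a,\qquad \xi^a_{t+1}=(A+BL^a_t)\xi^a_t,\qquad
U^*_t=\sum_{a=(v,s):\,s\le t}L^a_t\xi^a_t.
\label{eq:Ustar}
\end{align}
Thus each noise is handled by the controllers that it has reached. Under
$U^*$, the state is $X_t=\sum_a\xi^a_t$.

\begin{lemma}
\label{lm:relax}
For every noise distribution, $U^*$ solves the relaxed problem, and its cost is
\begin{equation}
\Jlow=\sum_{a=(v,s)}\tr\big([\ee P^a_s]^{vv}\cov(W_a)\big)\le J^*.
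\label{eq:Jlow}
\end{equation}
Moreover, every $U\in\mathcal U$ satisfies
\begin{equation}
J(U)=\Jlow+J^0(U-U^*),
\label{eq:excess}
\end{equation}
where $J^0$ is the expected cost when the noise terms are deleted from
\eqref{eq:dyn}.
\end{lemma}

Since the $R_t$ are PD, $J^0(U-U^*)$ is at least a positive constant times
$\sum_t\ee|U_t-U^*_t|^2$. Next we express $U^*$ in terms of states.

\begin{lemma}
\label{lm:gains}
For each $d=(i,t)$ and each value of $\Gamma_{0:t}$ there are unique matrices
$H_{da}$ such that, under $U^*$ and for all values of the noise vectors,
\begin{equation}
U^*_d=\sum_{a\in C_d}H_{da}X_a .
\label{eq:H}
\end{equation}
They are rational functions of the data and do not depend on the noise
distribution.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:gains}]
Under $U^*$, $X_b-W_b$ is a linear function of the noises at the earlier state
nodes that have a path to $b$. If $b\in C_d$, these nodes lie in $C_d$. Hence
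the map from $(W_a)_{a\in C_d}$ to $(X_a)_{a\in C_d}$ is block triangular with
identity diagonal. Substitute its inverse in \eqref{eq:Ustar}.
\end{proof}

We set $H_{da}=0$ for $a\notin C_d$. The relaxation gives a controller every
noise that could have influenced its observations. For suitable noise this
brings no benefit, provided that the plant has no cancellations.

\begin{definition}
For $b=(w,t)$, $a=(v,s)$ and $e=(i,s)$ with $s<t$, let
$\Phi_{ba}=[A^{t-s}]^{wv}$ and $\Phi_{be}=[A^{t-s-1}B]^{wi}$. Also let
$\Phi_{bb}=I$. The data are \emph{regular} if $\Phi_{ba}\neq0$ whenever $a$ has
a plant path to $b$, and $\Phi_{be}\ne0$ whenever $e$ has a plant path to $b$.
\end{definition}

\begin{theorem}
\label{thm:tight}
Consider any network with regular data.
\begin{enumerate}[(a)]
\item For any PD noise covariances, there are finitely supported noise
distributions with these covariances for which $J^*=\Jlow$. There are also
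mixtures of nonsingular Gaussians with these covariances for which $J^*$ is
arbitrarily close to $\Jlow$.
\item The following statements are equivalent.
\begin{enumerate}[(i)]
\item In every scenario, $H_{da}=0$ whenever $a\notin O_d$.
\item $\Jlin=J^*$ for every noise distribution.
\item One strategy, linear or not, is optimal for every noise distribution.
\end{enumerate}
If they fail, then $\Jlin>\Jlow$ for all PD noise covariances.
\end{enumerate}
\end{theorem}

So, for regular data, every problem with a distribution-free solution is solved
by \eqref{eq:ric}. It remains to find out which gains $H_{da}$ vanish.

\section{Optimal Control Strategies}
\label{sec:opt}

Fix a scenario and a state node $a=(v,s)$. For $s<r\le T$, the
\emph{footprint} of $a$ up to time $r$ is
\begin{equation}
F_r(a)=\{(w,s+1):v\to w\}\ \cup\
\{(w,q+1):s\le q<r,\ i\to w\text{ for some }i\in K_q(a)\}.
\end{equation}
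It lists the states that $X_a$ can enter, either directly or through the input
of a controller that it has reached. There is a path from $a$ to each
$b\in F_r(a)$, so $K_t(b)\subseteq K_t(a)$.

\begin{definition}
\label{def:reset}
In a given scenario, the \emph{reset time} $\rho(a)$ of $a=(v,s)$ is the
smallest $r\in\{s+1,\dots,T\}$ such that
\begin{equation}
K_t(b)=K_t(a)\quad\text{for all }b\in F_r(a)\text{ and all }t\in\{r,\dots,T\}
\label{eq:reset}
\end{equation}
in every scenario with the same $\Gamma_{0:r}$. If there is no such $r$, then
$\rho(a)=\infty$. The network is \emph{nested until reset} if, in every
scenario and for every $a$,
\begin{equation}
t<\rho(a)\ \text{ and }\ i\in K_t(a)\quad\Longrightarrow\quad a\in O^i_t.
\label{eq:nur}
\end{equation}
\end{definition}

From the reset time on, a controller is reached either by the whole footprint
of $a$ or not by $a$ at all. Before that time, every controller reached by $a$
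must observe $X_a$. Requiring this at all times would imply partial nestedness.
The definition does not involve the data, and it depends on the law of
$\Gamma_{0:T}$ only through its support.

The following theorem is our main result.

\begin{theorem}
\label{thm:main}
\begin{enumerate}[(a)]
\item Suppose the network is nested until reset. Then, for all data, the linear
strategy
\begin{equation}
U_d=\sum_{a\in O_d}H_{da}X_a
\label{eq:opt}
\end{equation}
is optimal in Problem~\ref{prob} for every noise distribution, and its cost is
$\Jlow$.
\item Suppose the network is not nested until reset, and fix any dimensions.
Then the following hold for all data outside a proper algebraic subset. No
strategy is optimal for every noise distribution. For any PD covariances, there
are Gaussian-mixture noises with these covariances for which $J^*<\Jlin$. The
same is true within the data with $R_0=\dots=R_T$.
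\item Suppose the network is not nested until reset and each subsystem has a
local controller. Then $J^*<\Jlin$ for some data with $R_0=\dots=R_T$ and some
nonsingular Gaussian noise. Blocks of dimension $|\V|(T+1)+2$ suffice.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Together they show that $\rho(a)$ is the time
at which the relaxed solution stops using $X_a$.

\begin{lemma}
\label{lm:zero}
For all data and in every scenario, $H_{(i,t),a}=0$ whenever $t\ge\rho(a)$.
\end{lemma}

For the converse, one family of \emph{test data} works for every network. All
blocks are scalar, every entry of $A$ and $B$ allowed by $\to$ equals $1$, and
the stage cost at every time is
\begin{equation}
\delta^{3/2}|x|^2+|u|^2-2\delta(\one^\tp x)(\one^\tp u)-\delta(\one^\tp u)^2.
\label{eq:test}
\end{equation}
This form is PD for small $\delta>0$, because $\delta^2=o(\delta^{3/2})$.

\begin{lemma}
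\label{lm:pos}
For the test data with small $\delta>0$ and in every scenario,
$H_{(i,t),a}>0$ whenever $i\in K_t(a)$ and $t<\rho(a)$.
\end{lemma}

\begin{proof}[Sketch of the proof of Theorem \ref{thm:main}]
The full argument is in the Appendix.
\begin{itemize}
\item Under \eqref{eq:nur}, Lemma~\ref{lm:zero} removes all unobserved states
from \eqref{eq:H}. This gives (a).
\item If \eqref{eq:nur} fails, Lemma~\ref{lm:pos} shows that the gain of some
unobserved state is a nonzero rational function of the data.
Theorem~\ref{thm:tight} then gives (b).
\item For (c), take many copies of the test system and one extra scalar system
with little noise. Nonlinear strategies can send quantized states of all the
copies through the extra system. A dimension count shows that linear strategies
cannot match them. \qedhere
\end{itemize}
\end{proof}

\begin{remark}
The theorem also shows how to repair a network. Add $a$ to $O^i_t$ wherever
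\eqref{eq:nur} fails. This changes no cone and no reset time, so the new
network is nested until reset. Every repair that keeps the same cones must
include these observations.
\end{remark}

In general, the recursions \eqref{eq:ric} are indexed by the history of the
network. They simplify for i.i.d.\ losses without delay. In a
\emph{packet-drop network}, the $\Gamma_t$ are i.i.d., and each \emph{mode}
$\gamma$ has probability $\pi_\gamma>0$. In mode $\gamma$, the current state of
$v$ is delivered to a set $N^v_\gamma\subseteq\N$, and controllers remember
what they receive:
\[
O^i_t=\{(v,s):s\le t,\ i\in N^v_{\Gamma_s}\}.
\]
Different links may be correlated in any way. The one-step footprint of $v$ in
mode $\gamma$ is
\[
F^v_\gamma=\{w:\ v\to w,\text{ or }i\to w\text{ for some }i\in N^v_\gamma\}.
\]

We group the noises by how they will spread. A \emph{class} is a map from modes
to sets of controllers of the form
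\[
\sigma^v_\gamma(\gamma')=N^v_\gamma\cup N^v_{\gamma'}.
\]
Different pairs $(v,\gamma)$ may give the same class. The \emph{members} of a
class $\sigma$ are $K^\sigma=\bigcap_{\gamma'}\sigma(\gamma')$, which is
$N^v_\gamma$ for $\sigma=\sigma^v_\gamma$. We say that $\sigma$ \emph{persists}
in mode $\gamma'$ if $\sigma(\gamma')=K^\sigma$. Its \emph{successor} in mode
$\gamma'$ is the map $(\sigma*\gamma')(\cdot)=\sigma(\gamma')\cup\sigma(\cdot)$.

\begin{theorem}
\label{thm:drop}
A packet-drop network with $T\ge1$ is nested until reset if and only if, for
every subsystem $v$ and all modes $\gamma,\gamma'$, at least one of the
following holds.
\begin{description}
\item[(N)] $N^w_{\gamma'}\subseteq N^v_\gamma$ for all $w\in F^v_\gamma$.
\item[(R)] The sets $N^w_{\gamma'}$, $w\in F^v_\gamma$, are all equal and
contain $N^v_\gamma$.
\end{description}
In that case there are at most $|\V|(|\N|+1)$ classes, and the successor of a
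class is a class. Let $P^\sigma_{T+1}=0$ and
\begin{equation}
P^\sigma_t=\Omega_t^{K^\sigma}\Big(\sum_\gamma\pi_\gamma
P^{\sigma*\gamma}_{t+1}\Big),\qquad
L^\sigma_t=\Psi_t^{K^\sigma}\Big(\sum_\gamma\pi_\gamma
P^{\sigma*\gamma}_{t+1}\Big).
\label{eq:classric}
\end{equation}
For every noise distribution, the strategy
$U_t=\sum_\sigma L^\sigma_t\zeta^\sigma_t$ is optimal, where
\begin{align}
\bar\zeta^\sigma_t&=\begin{cases}
(A+BL^\sigma_{t-1})\zeta^\sigma_{t-1}
&\text{if $t\ge1$ and $\sigma$ persists in $\Gamma_t$},\\
0&\text{otherwise},\end{cases}
\label{eq:predict}\\
\zeta^\sigma_t&=\bar\zeta^\sigma_t+\sum_{w:\ \sigma^w_{\Gamma_t}=\sigma}
\iota^w\Big[X_t-\sum_{\sigma'}\bar\zeta^{\sigma'}_t\Big]^w .
\label{eq:correct}
\end{align}
Each member of $\sigma$ can compute $\zeta^\sigma_t$ from its own information.
The optimal cost is
\[
\sum_{t=0}^T\sum_{v\in\V}\sum_\gamma\pi_\gamma
\tr\big([P_t^{\sigma^v_\gamma}]^{vv}\cov(W^v_t)\big).
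\]
\end{theorem}

Under (N), whoever sees an effect of a state has seen the state. Under (R),
whoever sees the state or any of its effects sees all of its effects.

The model of \cite{OAN} has two classes, with members $\{L,R\}$ and $\{L\}$.
Their vectors $\zeta^\sigma_t$ are the common estimate and its error, and
\eqref{eq:classric} gives the two recursions of that paper. The next corollary
settles several extensions of that model.

\begin{corollary}
\label{cor}
Let $T\geq1$, and let every unreliable link have a drop probability in $(0,1)$.
Parts (a)--(d) concern packet-drop networks.
\begin{enumerate}[(a)]
\item A network with one subsystem is nested until reset if and only if the
sets $N^v_\gamma$ are totally ordered by inclusion. This holds for a cascade of
remote controllers in which each packet is forwarded without delay up to the
first failed link. It fails for two remote controllers with independent links.
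\item Suppose there are two controllers, one of which observes and acts on all
subsystems. The network is nested until reset if and only if, in each mode, the
other controller receives all the subsystem states or none.
\item Suppose each subsystem $v$ has its own local controller, which acts on
exactly those $w$ with $v\to w$. As in \cite{AON}, let the states be sent to a
remote controller over independent unreliable uplinks, and let each received
state be shared with all controllers. The network is nested until reset if and
only if no two distinct subsystems are coupled.
\item A network with one mode is nested until reset if and only if (N) always
holds. It remains so if we add a mode in which all controllers receive all
states.
\item In the model of \cite{OAN}, let $X_s$ arrive or be lost at time $s+D$,
according to $\Gamma_{s+D}$, and let $T\ge D+1$. The network is nested until
reset if and only if $D\le1$.
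\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main}(c) applies to the negative cases of (b), (c) and (e). It
also applies to those of (a) when one controller always observes the plant.
In these cases linear optimality fails even for some Gaussian problems.

\section{Conclusion}
\label{sec:concl}

For finite-horizon state feedback with independent subsystem noises and a
commonly known network history, linear strategies are optimal for all data and
all noise distributions exactly when the network is nested until reset. Riccati
recursions then give the optimal strategy. For i.i.d.\ losses without delay,
the condition is a two-step test and the strategy has a recursive form of
polynomial size.

The results do not cover noisy measurements or missing acknowledgments. For
Gaussian noise, our converse needs local controllers. It provides some data of
large dimension, and it does not describe all the data for which linear
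strategies fail.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lm:relax}]
Let $U\in\mathcal U$ and write $\Gamma=\Gamma_{0:T}$. For a square-integrable
random vector $Y$, put
\[
Y^a=\ee[Y\mid\Gamma,W_a]-\ee[Y\mid\Gamma].
\]
The noises are independent of each other and of $\Gamma$. Hence all cross
second moments among the vectors $Y^a$ and the remainder $Y-\sum_aY^a$ vanish,
and
\begin{equation}
J(U)\ge\sum_a\sum_t\ee\big[(S^a_t)^\tp R_tS^a_t\big].
\label{eq:split}
\end{equation}
Fix $a=(v,s)$. Applying $Y\mapsto Y^a$ to \eqref{eq:dyn} gives $S^a_t=0$ for
$t<s$, $X^a_s=\iota^vW_a$, and $X^a_{t+1}=AX^a_t+BU^a_t$ for $t\ge s$. The
vector $S^a_t$ is a function of $(\Gamma_{0:t},W_a)$. Block $i$ of $U^a_t$ is
zero when $i\notin K_t(a)$. Minimizing over the other blocks gives
\[
(S^a_t)^\tp R_tS^a_t+
\ee\big[(X^a_{t+1})^\tp P^a_{t+1}X^a_{t+1}\,\big|\,\Gamma_{0:t},W_a\big]
\ge (X^a_t)^\tp P^a_tX^a_t,
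\]
with equality if $U^a_t=L^a_tX^a_t$. The second term is zero at $t=T$. Taking
expectations and summing over $t$ and $a$ yields $J(U)\ge\Jlow$. The process
$U^*$ lies in $\mathcal U$, and it gives equality here and in \eqref{eq:split}.

Finally, $J$ is a quadratic functional on the linear space $\mathcal U$, with
quadratic part $J^0$. Its first variation vanishes at the minimizer $U^*$,
which proves \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
(a) Write $a\preceq b$ if $a=b$ or $a$ has a plant path to $b$. Write
$e\prec b$ if the decision node $e$ has a plant path to $b$. Then
\begin{equation}
X_b=\sum_{a\preceq b}\Phi_{ba}W_a+\sum_{e\prec b}\Phi_{be}U_e,
\label{eq:open}
\end{equation}
and all the matrices in this sum are nonzero by regularity.

We first construct the noise. Factor the prescribed covariance of $W_a$ as
$Q_aQ_a^\tp$ with $Q_a$ square, so that no column of $Q_a$ lies in the kernel
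of any $\Phi_{ba}$ with $a\preceq b$. Multiplying any square root by a
uniformly random orthogonal matrix achieves this almost surely. Let
$W_a=Q_aE_a$, where all coordinates of all the $E_a$ are independent. The
$k$th of these coordinates takes the values $\theta_k\neq0$ and $-1/\theta_k$,
with probabilities $1/(1+\theta_k^2)$ and $\theta_k^2/(1+\theta_k^2)$. It has
mean zero and variance one.

Suppose that two realizations $W,W'$ differ at some $a\preceq b$. Then
$\sum_{a\preceq b}\Phi_{ba}(W_a-W'_a)$ is a nonempty sum, over distinct $k$, of
terms $\pm(\theta_k+1/\theta_k)c_k$ with fixed vectors $c_k\ne0$. There are
finitely many such sums. So for almost every $\theta$, in all these cases,
\begin{equation}
\sum_{a\preceq b}\Phi_{ba}(W_a-W'_a)\ne0.
\label{eq:separate}
\end{equation}
Fix such a $\theta$.

We next construct the strategy. For each decision node $e$, choose a vector
$y_e$ such that $\Phi_{be}y_e\neq0$ for all $b$ with $e\prec b$. Let $m_e$ be
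an integer that labels the finitely many values of $(W_a)_{a\in C_e}$ in a
one-to-one way. For real numbers $\eta_e$, put
\[
U_e=U^*_e+\eta_em_ey_e,
\]
where $U^*_e$ is the function of the noise given by \eqref{eq:Ustar}. Then
$U\in\mathcal U$, and $J(U)\to\Jlow$ as $\eta\to0$.

We claim that, for almost every $\eta$, the states $(X_b)_{b\in O_d}$ determine
$(W_a)_{a\in C_d}$ for every $d$ in every scenario. Let $W$ and $W'$ differ at
$a\in C_d$. There is $b\in O_d$ such that $a=b$ or $a$ has a path to $b$.
\begin{itemize}
\item Suppose $m_e\ne m'_e$ for some $e\prec b$. By \eqref{eq:open},
$X_b-X'_b$ is a nonconstant affine function of $\eta$. It is nonzero for almost
every $\eta$.
\item Suppose $m_e=m'_e$ for all $e\prec b$. Then $U_e=U'_e$ for these $e$. The
path from $a$ to $b$ has no decision node, since the last such node $e$ would
satisfy $e\prec b$ and $a\in C_e$. Hence $a\preceq b$, and \eqref{eq:separate}
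gives $X_b\ne X'_b$.
\end{itemize}
There are finitely many cases, so the claim follows. For such $\eta$, each
$U_d$ is a function of the information in \eqref{eq:strategy}. By induction on
time, the strategy made of these functions generates $U$. Thus $J^*=\Jlow$.

These functions have been specified only on finite sets. Extend them to bounded
continuous functions, and replace $W_a$ by $\sqrt{1-\tau^2}\,W_a+\tau Q_aZ_a$,
with independent standard Gaussian vectors $Z_a$. The covariances do not
change. By dominated convergence, the cost of the strategy tends to $J(U)$ as
$\tau\to0$. This proves the statement on mixtures.

(b) Under (i), \eqref{eq:H} is a linear strategy of the form
\eqref{eq:strategy}, and it generates $U^*$. Lemma~\ref{lm:relax} then gives
(ii) and (iii).

Suppose $\Jlin=\Jlow$ for some PD covariances, and take linear strategies whose
costs tend to $\Jlow$. By \eqref{eq:excess}, in each scenario their matrices
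from noise to inputs converge to that of $U^*$. So do their matrices from noise
to states, which are triangular with identity diagonal. The feedback gain of a
strategy is the first matrix times the inverse of the second. The gains
therefore converge to $H$, and (i) follows. This proves the last assertion of
the theorem. Together with (a), it shows that (ii) implies (i).

Finally, let $g$ be as in (iii), and use the distributions of (a) with identity
covariances. For almost every $\theta$ we have $J(g)=\Jlow$. By
\eqref{eq:excess}, $g$ then generates $U^*$ on every noise realization in the
support, including the one with $E=\theta$. So in each scenario $g$ generates
$U^*$ for Lebesgue almost every noise path. The linear map from noise to states
under $U^*$ is invertible. Hence $\sum_aH_{da}x_a$ agrees with a function of
$(x_b)_{b\in O_d}$ for almost every $x$. By Fubini's theorem, $H_{da}=0$ for
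$a\notin O_d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:zero}]
Fix a scenario, a node $a=(v,s)$ with $r=\rho(a)\le T$, and a vector $x$. We
run $U^*$ on a particular noise path. Let $W_a=x$, and let all other noises up
to time $s$ be zero. At times $s+1,\dots,r$, choose the noises successively so
that the whole state is zero. After time $r$, let the noises be zero.

Up to time $r$, all states vanish except $X_a=x$. By \eqref{eq:H},
$U^i_q=H_{(i,q),a}x$ for $q<r$, and this is zero unless $i\in K_q(a)$. By
\eqref{eq:dyn}, the chosen noises therefore vanish outside $\{a\}\cup F_r(a)$.

Condition \eqref{eq:reset} holds in every continuation of $\Gamma_{0:r}$.
Backward induction in \eqref{eq:ric} thus gives $P^b_t=P^a_t$ and $L^b_t=L^a_t$
for $b\in F_r(a)$ and $t\ge r$. Hence, on this noise path,
\[
U^*_t=L^a_t\sum_b\xi^b_t=L^a_tX_t,\qquad t\ge r.
\]
Since $X_r=0$ and no noise enters later, $X_t=0$ and $U^*_t=0$ for all
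$t\ge r$. So all states of the trajectory vanish except $X_a=x$, and
\eqref{eq:H} gives $H_{(i,t),a}x=0$ for $t\ge r$. The vector $x$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:pos}]
The gains do not depend on the noise distribution, so take standard Gaussian
noise.

\emph{Step 1: The optimality condition has positive coefficients.}
Let $d=(i,t)$, and let $\ee_d$ be the expectation given $\Gamma_{0:t}$ and
$(W_a)_{a\in C_d}$. For $q>t$, let $h_q$ be column $i$ of $A^{q-t-1}B$. Its
entries are nonnegative integers. We have $\one^\tp h_q\ge1$, because $i$ acts
on some subsystem $w$ and $w\to w$. Varying $U_d$ within $\mathcal U$, with the
other inputs fixed, gives
\[
U^*_d=\ee_d\Big[\delta\one^\tp X_t+\delta\one^\tp U^*_t+\sum_{q>t}
\big(\delta(\one^\tp h_q)\one^\tp U^*_q-\delta^{3/2}h_q^\tp X_q\big)\Big].
\]
Use \eqref{eq:dyn} to express each $X_q$ through $X_t$, the inputs from time
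$t$ on, and the noises after time $t$. These noises have zero conditional mean.
We obtain
\begin{equation}
U^*_d=\ee_d\Big[\sum_{w\in\V}\alpha_{dw}X^w_t+
\sum_{e=(j,q):\,q\ge t}\alpha_{de}U^*_e\Big].
\label{eq:foc}
\end{equation}
Each coefficient $\alpha$ is $\delta$ times a fixed positive integer, plus
$O(\delta^{3/2})$. For small $\delta$, all of them are positive and
$O(\delta)$.

\emph{Step 2: All gains are nonnegative.}
Fix a value of $\Gamma_{0:t}$ and a scenario $\omega$ that continues it. In
scenario $\omega$, write the conditional mean of $X_b$ given $(W_a)_{a\in C_d}$
as $\sum_{a\in C_d}\mu^{d,\omega}_{ba}X_a$. For $b\in C_d$, the coefficient
$\mu^{d,\omega}_{ba}$ is $1$ if $b=a$ and $0$ otherwise. For $b\notin C_d$, the
noise $W_b$ has zero conditional mean, so
\begin{equation}
\mu^{d,\omega}_{ba}=\sum_{b'\to b}\mu^{d,\omega}_{b'a}
+\sum_{e\to b}\ \sum_{b'\in C_e}H_{eb'}(\omega)\,\mu^{d,\omega}_{b'a}.
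\label{eq:mu}
\end{equation}
The outer sums run over the state parents and the decision parents of $b$.
Comparing the coefficients of $X_a$ in \eqref{eq:foc} gives
\begin{equation}
H_{da}=\sum_\omega\prob(\omega\mid\Gamma_{0:t})
\Big(\sum_w\alpha_{dw}\,\mu^{d,\omega}_{(w,t),a}
+\sum_{e=(j,q):\,q\geq t}\alpha_{de}
\sum_{b\in C_e}H_{eb}(\omega)\,\mu^{d,\omega}_{ba}\Big).
\label{eq:fixed}
\end{equation}
By \eqref{eq:mu} and induction on time, each $\mu$ is a polynomial in the gains
with nonnegative coefficients that do not depend on $\delta$. So
\eqref{eq:fixed} has the form $H=f_\delta(H)$, where $H$ lists the gains for all
histories. The map $f_\delta$ is polynomial of bounded degree, and its
coefficients are nonnegative and $O(\delta)$.

For small $\delta$, $f_\delta$ is a contraction of the cube
$\{\|H\|_\infty\le1\}$ into itself, and it preserves the nonnegative part of
the cube. Its only fixed point in the cube is therefore nonnegative. The
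recursion \eqref{eq:ric} is continuous at $\delta=0$, where the cost is $|u|^2$
and all gains are zero. So the true gains lie in the cube for small $\delta$.
Hence every term in \eqref{eq:mu} and \eqref{eq:fixed} is nonnegative.

\emph{Step 3: The gains are positive before the reset.}
Fix a scenario and $a=(v,s)$. We show by induction on $r$ that $H_{da}>0$ for
$d=(i,r)$ with $s\le r<\rho(a)$ and $i\in K_r(a)$. For $r=s$,
\eqref{eq:fixed} gives $H_{da}\ge\alpha_{dv}>0$.

Let $r>s$. Since \eqref{eq:reset} fails at $r$, there are a scenario $\omega$
with the same $\Gamma_{0:r}$, a node $b=(w,q+1)\in F_r(a)$, and a decision
$e=(k,t)$ with $t\ge r$, such that in $\omega$
\[
a\in C_e,\qquad b\notin C_e.
\]
Either $a$ is a parent of $b$, or $b$ has a parent $(j,q)$ with $j\in K_q(a)$
and $q<r$. In the second case $H_{(j,q),a}>0$ by the induction hypothesis. In
both cases \eqref{eq:mu} gives $\mu^{e,\omega}_{ba}>0$.

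No later node of subsystem $w$ lies in $C_e$, since otherwise $b$ would lie in
$C_e$. Applying \eqref{eq:mu} along these nodes gives
$\mu^{e,\omega}_{(w,t),a}>0$. Now \eqref{eq:fixed} for $e$ yields
$H_{ea}(\omega)>0$. Then \eqref{eq:fixed} for $d$ yields
\[
H_{da}\ge\prob(\omega\mid\Gamma_{0:r})\,\alpha_{de}\,H_{ea}(\omega)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $d=(i,t)$ and $a\in C_d\setminus O_d$. By \eqref{eq:nur},
$t\ge\rho(a)$, so $H_{da}=0$ by Lemma~\ref{lm:zero}. Hence \eqref{eq:opt}
coincides with \eqref{eq:H} and generates $U^*$. It is optimal by
Lemma~\ref{lm:relax}.

(b) Since \eqref{eq:nur} fails, Lemma~\ref{lm:pos} provides a scenario
$\omega_0$, a decision $d_0$ and a node $a_0\notin O_{d_0}$ such that
$H_{d_0a_0}(\omega_0)>0$ for the test data. Fix the corresponding $\delta$.

For the given dimensions, put the test system on the first coordinate of every
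block. Give all other coordinates zero dynamics and a decoupled identity cost.
These data have $R_0=\dots=R_T$. They are regular, because the first entry of
each $\Phi$ counts plant paths. They also satisfy $H_{d_0a_0}(\omega_0)\ne0$.

The matrices $\Phi$ and $H$ are rational in the data. Hence both properties
hold outside a proper algebraic subset, whether or not we impose
$R_0=\dots=R_T$. For such data, Theorem~\ref{thm:tight}(b) shows that no
strategy is optimal for every noise distribution, and that $\Jlin>\Jlow$ for
all PD covariances. Theorem~\ref{thm:tight}(a) then provides Gaussian mixtures
with $J^*<\Jlin$.

(c) Keep $\omega_0,d_0,a_0$ from (b). Let $H$ and $J_0$ be the gains and the
relaxed cost of the scalar test system with standard Gaussian noise. Put
$n=|\V|(T+1)+1$.

Consider $n+1$ decoupled scalar systems on the given network, operated by the
same controllers. The first $n$ form the \emph{main system}. They are copies of
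the test system with independent standard Gaussian noises. The last is the
\emph{side system}. It has the same $A$ and $B$, Gaussian noise of variance
$\varepsilon^2$, and stage cost $\varepsilon(|x|^2+|u|^2)$. The recursion
\eqref{eq:ric} decouples over these systems, so $\Jlow\ge nJ_0$.

\emph{Step 1: $J^*\to nJ_0$ as $\varepsilon\to0$.}
We use the notation of \eqref{eq:open}. We claim that each
$a\in C_d\setminus O_d$ lies in $C_e$ for some $e$ with $e\prec b$ and
$b\in O_d$. Take a path from $a=(v,s)$ to some $b\in O_d$. If it contains a
decision node, let $e$ be the last one. Otherwise its first edge is
$(v,s)\to(w,s+1)$. In that case let $e=(i,s)$, where $i$ is a local controller
of $v$. This proves the claim.

Fix a measurable quantizer $\varphi:\R^n\to\R^n$ with finite range and
$|\varphi(x)|\le|x|$. Fix also rationally independent numbers $\eta_e$. Each
decision $d$ forms a list $(z_a)_{a\in C_d}$ of points in the range of
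$\varphi$. It applies the main input $\sum_aH_{da}z_a$ and the side input
$\eta_dm_d$, where the integer $m_d$ labels its list.

The list is formed as follows. For $a\in O_d$, $z_a$ is the quantized main
state at $a$. For $b\in O_d$, the side state at $b$ equals
$\sum_{e\prec b}\Phi_{be}\eta_em_e$ plus a Gaussian variable of variance
$O(\varepsilon^2)$. The $\Phi_{be}$ in this sum are positive integers, so
distinct tuples $(m_e)_{e\prec b}$ give distinct sums. Decision $d$ decodes the
tuple from the nearest of these finitely many sums. By the claim, it can copy
its remaining entries from the decoded lists.

As $\varepsilon\to0$, all decodings are correct with probability tending to
one. The inputs are bounded uniformly in $\varepsilon$. So the side cost tends
to zero, and the main cost tends to that of the rule
$U_d=\sum_aH_{da}\varphi(X_a)$. Now let $\varphi$ tend to the identity
uniformly on bounded sets. The trajectories of this rule converge to those of
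$U^*$, and they are bounded by a constant times $\sum_a|W_a|$. Their cost
therefore tends to $nJ_0$.

\emph{Step 2: Linear strategies stay away from $nJ_0$.}
Suppose that, along a sequence $\varepsilon\to0$, there are linear strategies
whose costs tend to $nJ_0$. The main cost does not depend on $\varepsilon$. By
\eqref{eq:excess}, the difference between their main inputs and those of $U^*$
tends to zero in mean square.

Consider scenario $\omega_0$ and set the side noise to zero. For each of these
strategies, the map from main noise to main states is linear and invertible.
The main input at $d_0$ is thus a linear function of the main states. As in the
proof of Theorem~\ref{thm:tight}(b), this function converges to
$\sum_aH_{d_0a}X_a$.

Restrict to the trajectories in which all main states vanish except
$X_{a_0}=x\in\R^n$. The $n-1$ side states are linear functions of $x$, so they
all vanish for some unit vector $x_\varepsilon$. On that trajectory every
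observation of $d_0$ is zero, and hence so is its input. However, the norm of
its main input tends to $H_{d_0a_0}(\omega_0)>0$. This is a contradiction.

Steps 1 and 2 give $J^*<\Jlin$ for all small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:drop}]
Suppose first that the network is nested until reset. Take $a=(v,0)$ and a
scenario that begins with $(\gamma,\gamma')$. Then
\[
F_1(a)=F^v_\gamma\times\{1\},\qquad K_1((w,1))=N^w_{\gamma'},\qquad
K_1(a)=N^v_\gamma\cup\bigcup_{w\in F^v_\gamma}N^w_{\gamma'}.
\]
Only the controllers in $N^v_\gamma$ observe $X_a$. If (N) fails, then
\eqref{eq:nur} forces $\rho(a)=1$, and \eqref{eq:reset} at $t=1$ gives (R).

Now suppose that (N) or (R) always holds. For a class $\sigma$, let $D^\sigma$
be the set of subsystems $w$ such that, for every mode $\gamma'$,
\begin{equation}
N^w_{\gamma'}\subseteq K^\sigma\ \text{ if $\sigma$ persists in $\gamma'$},
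\qquad N^w_{\gamma'}=\sigma(\gamma')\ \text{ otherwise}.
\label{eq:D}
\end{equation}
For such $w$ we have $\sigma(\gamma')=K^\sigma\cup N^w_{\gamma'}$ in every
mode. We need three facts.

\emph{Fact 1: $F^v_\gamma\subseteq D^\sigma$ for $\sigma=\sigma^v_\gamma$.}
Recall that $v\in F^v_\gamma$, and let $w\in F^v_\gamma$. If $\sigma$ persists
in $\gamma'$, then $N^v_{\gamma'}\subseteq N^v_\gamma$, and each of (N) and (R)
gives $N^w_{\gamma'}\subseteq N^v_\gamma$. If it does not persist, then (N)
fails, and (R) gives $N^w_{\gamma'}=N^v_{\gamma'}=\sigma(\gamma')$.

Taking $w=v$ shows that the sets $N^v_\gamma$ are totally ordered by inclusion
as $\gamma$ varies. This gives the bound on the number of classes.

\emph{Fact 2: If $w\in D^\sigma$ and $w\to w'$, then $w'\in D^\sigma$.}
Choose a mode $\gamma$ in which $\sigma$ persists, so that
$N^w_\gamma\subseteq K^\sigma$. Put $\tilde\sigma=\sigma^w_\gamma$. By Fact 1,
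$w'\in D^{\tilde\sigma}$. If $\sigma$ persists in $\gamma'$, then
$N^{w'}_{\gamma'}\subseteq\tilde\sigma(\gamma')\subseteq K^\sigma$. Otherwise
$N^w_{\gamma'}=\sigma(\gamma')\supsetneq K^\sigma\supseteq N^w_\gamma$. Then
$\tilde\sigma$ does not persist either, and
$N^{w'}_{\gamma'}=\tilde\sigma(\gamma')=\sigma(\gamma')$.

\emph{Fact 3: If $\sigma$ persists in $\gamma'$, then $\sigma*\gamma'=\sigma$.
Otherwise $\sigma*\gamma'=\sigma^w_{\gamma'}$ for every $w\in D^\sigma$.}
The first statement is immediate. For the second,
$\sigma(\gamma')=N^w_{\gamma'}\supseteq K^\sigma$ and
$\sigma(\gamma'')=K^\sigma\cup N^w_{\gamma''}$, so their union is
$N^w_{\gamma'}\cup N^w_{\gamma''}$. With Fact 1, this shows that successors are
classes and that $D^\sigma\subseteq D^{\sigma*\gamma'}$. The members of
$\sigma*\gamma'$ are $\sigma(\gamma')$.

We now identify the relaxed solution. For $a=(v,s)$, put
$\sigma_s(a)=\sigma^v_{\Gamma_s}$ and
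$\sigma_{t+1}(a)=\sigma_t(a)*\Gamma_{t+1}$. We claim that
$K_t(a)=K^{\sigma_t(a)}$, and that the subsystems reachable from $a$ at time
$t$ lie in $D^{\sigma_t(a)}$.

The claim holds at $t=s$. Suppose it holds at $t$, and write
$\sigma=\sigma_t(a)$. By Fact 1, $D^\sigma$ contains every subsystem on which a
member of $\sigma$ acts. With Fact 2, it contains every subsystem reachable
from $a$ at time $t+1$. At least one subsystem is reachable, namely $v$. By
\eqref{eq:D}, $K_{t+1}(a)=\sigma(\Gamma_{t+1})$. Fact 3 completes the
induction.

Since the modes are i.i.d., backward induction in \eqref{eq:ric} gives
$P^a_t=P_t^{\sigma_t(a)}$ and $L^a_t=L_t^{\sigma_t(a)}$. Therefore
\[
U^*_t=\sum_\sigma L^\sigma_t\zeta^\sigma_t,\qquad\text{where }\
\zeta^\sigma_t=\sum_{a:\ \sigma_t(a)=\sigma}\xi^a_t,
\]
and \eqref{eq:Jlow} becomes the stated cost.

We check that these vectors satisfy \eqref{eq:correct}. The difference
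$X_t-\sum_{\sigma'}\bar\zeta^{\sigma'}_t$ is the sum of $W_t$ and the vectors
$(A+BL^{\sigma'}_{t-1})\zeta^{\sigma'}_{t-1}$ of the classes $\sigma'$ that do
not persist in $\Gamma_t$. The noise $W^w_t$ enters the class
$\sigma^w_{\Gamma_t}$. Each of the other vectors is supported on
$D^{\sigma'}$, and by Fact 3 its block $w$ also moves to $\sigma^w_{\Gamma_t}$.
This is \eqref{eq:correct}.

Finally, we show by induction on $t$ that each $i\in K^\sigma$ can compute
$\zeta^\sigma_t$. It obtains $\bar\zeta^\sigma_t$ from \eqref{eq:predict}. If
$\sigma^w_{\Gamma_t}=\sigma$, then $i\in N^w_{\Gamma_t}$, so $i$ observes
$X^w_t$. The block $[\bar\zeta^{\sigma'}_t]^w$ vanishes unless $\sigma'$
persists in $\Gamma_t$ and $w\in D^{\sigma'}$. In that case \eqref{eq:D} gives
$i\in K^{\sigma'}$, so $i$ knows this block as well.

Block row $i$ of $L^\sigma_t$ is zero for $i\notin K^\sigma$. Hence $U^*$ is
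generated by a strategy of the form \eqref{eq:strategy}. For all data, this
strategy is optimal for every noise distribution. By
Theorem~\ref{thm:main}(b), the network is nested until reset.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Here $F^v_\gamma=\{v\}$, so (N) and (R) are the two possible inclusions
between $N^v_\gamma$ and $N^v_{\gamma'}$.

(b) Here $F^v_\gamma=\V$. If the second controller receives $w$ but not $v$ in
mode $\gamma$, then both conditions fail for $v$ with $\gamma'=\gamma$.
Otherwise (N) holds when it receives nothing in $\gamma'$, and (R) holds when
it receives everything.

(c) If $v\to w$ with $w\ne v$, both conditions fail when all uplinks are down
in $\gamma$ and $\gamma'$. Suppose there is no such pair. If the uplink of $v$
works in $\gamma$, then $N^v_\gamma=\N$ and (N) holds. If it is down, then
$F^v_\gamma=\{v\}$ and (R) holds.

(d) With one mode, (R) implies (N) because $v\in F^v_\gamma$. After the new
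mode is added, (N) holds when $\gamma$ is the new mode, and (R) holds when
$\gamma'$ is.

(e) Identify state nodes with times. Then $F_r(s)=\{s+1,\dots,r\}$. For
$t\ge s$, the set $K_t(s)$ contains $L$. It contains $R$ exactly when $R$ has
received some $X_{s'}$ with $s'\ge s$ by time $t$.

The case $D=0$ follows from (a). Let $D=1$. If $X_s$ is delivered, or if $s=T$,
then every controller reached by $s$ observes $X_s$. If $X_s$ is lost, then
$K_t(s)=K_t(s+1)$ for $t\ge s+1$ in every continuation, so $\rho(s)=s+1$. Thus
\eqref{eq:nur} holds.

Let $D\ge2$, and take a scenario in which $X_0$ is lost and $X_1$ is delivered.
Condition \eqref{eq:reset} fails for node $0$ at $r=1$. Indeed, some
continuation of $\Gamma_{0:1}$ delivers $X_0$, and there
$R\in K_D(0)\setminus K_D(1)$. It also fails for $2\le r\le D+1$, because
$R\in K_{D+1}(0)\setminus K_{D+1}(2)$. Hence $\rho(0)>D+1$. At time $D+1$,
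controller $R$ is reached by node $0$ without observing $X_0$, which violates
\eqref{eq:nur}.
\end{proof}

\end{document}
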